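# The choice of state in upper bound hierarchies for noncommutative polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper bound hierarchy of Klep, Magron, Massé and Volčič approximates the minimal eigenvalue of a noncommutative polynomial by means of a reference state, which the user may choose. We determine how much this choice can affect the speed of convergence on free group C\*-algebras.

On the reduced algebra with $n\ge2$ generators, every state has error $O(1/d^2)$ at order $d$, and none does better in the worst case. For linear polynomials we compute the leading constant of the canonical trace. Every state has this same constant on almost every linear polynomial if and only if $n\ge4$.

On the full algebra we construct a faithful trace whose error decays exponentially for every polynomial, with the best possible exponent for linear ones. Exponential convergence is also possible for Bell inequalities once one party has three measurements.

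## 1. Introduction

This paper concerns the reference state on which an upper bound hierarchy is built. In the commutative hierarchy of Lasserre (2011), one fixes a measure and minimizes the mean of the objective over sum of squares densities of degree $2d$. The error is well understood for standard measures. It has order $1/d^2$ on the box (de Klerk and Laurent, 2020), is $O(\log^2d/d^2)$ on convex bodies (Slot and Laurent, 2022), and is $O(1/d)$ for the Gaussian measure when the minimum is attained (Gribling et al., 2026). On the circle the bounds are extreme eigenvalues of Toeplitz matrices, and the leading constant was found by Kac et al. (1953).

Klep et al. (2024) carried the hierarchy over to C\*-algebras, with states in place of measures. Their examples include reduced group algebras with the canonical trace, full free group algebras with Haar integration states, and the tensor products that model Bell inequalities. They give no rates. We have not been able to consult the subsequent article by Klep et al. (2026b). The only noncommutative rates for this hierarchy that we know of are those of Klep et al. (2026a), for the Pauli algebra with its trace.

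In all these estimates the measure or state is fixed in advance. We ask what can be gained by choosing it well. The question has particular force for free groups. Their test spaces have dimension exponential in $d$, so there is room for a near-minimizer of each of exponentially many objectives. The issue is whether some state can use this room.

**Contributions.** The answers for the reduced and the full algebra are opposite.

- On the reduced algebra, every state, faithful or not, has worst-case rate exactly $1/d^2$ (Theorem 4).
- For linear $f$, the canonical trace has error asymptotic to $\pi^2c(f)/d^2$, with $c(f)$ explicit. With at least four generators, every state has these asymptotics for almost every $f$. With two or three generators this is false (Theorem 5).
- On the full algebra, one faithful trace gives exponential convergence for all polynomials. For linear ones its rate is $(2n-1)^{-2d/n}$ up to a polynomial factor, which no state improves (Theorem 6).
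- Exponential convergence is possible for Bell inequalities, in both the tensor product and the commuting model (Theorem 7).

The main tool is Theorem 2. It says that in any state of the reduced algebra, a test polynomial of degree $d$ controls only $O(d^3)$ dimensions beyond depth $d$ in the boundary of the group. Linear objectives give rise to about $d^{(2n-1)/2}$ distinguishable ground states, and the threshold $n=4$ comes from comparing these exponents.

The boundary operators we use are standard; see Spielberg (1991). Hilbert–Schmidt conditions on them appear in Hebisch et al. (2019), and Austin (2025) compares representations with the regular one by an entropy method. Other borrowed ideas are credited where they are used.

## 2. Test spaces and boundary projections

Let a unital C\*-algebra be generated by a finite set $G$ of unitaries that is closed under inversion. Polynomials are linear combinations of words in $G$. For a self-adjoint polynomial $f$ with spectral minimum $f_{\min}$ and a state $\phi$, put
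$$\lambda_d(f,\phi)=\min\{\phi(h^*fh):\deg h\le d,\ \phi(h^*h)=1\},\qquad \varepsilon_d(f,\phi)=\lambda_d(f,\phi)-f_{\min}.$$
This is the generalized eigenvalue $\lambda_d$ of Klep et al. (2024). If the unit vector $\xi\in\mathcal H$ represents $\phi$, then $\lambda_d$ is the least eigenvalue of the compression of $f$ to the *test space*
$$E_d=\{h\xi:\deg h\le d\}.$$
Let $P_d$ be the projection onto $E_d$, with $P_d=0$ for $d<0$. The letters $C,\gamma$ denote positive constants whose values may change.

Until Section 3.4, $\Gamma$ is the free group on $s_1,\dots,s_n$ with $n\ge2$. We write $G=\{s_i^{\pm1}\}$ and $q=2n-1$, and let $G_d$ be the set of words of length at most $d$. We view $\Gamma$ as a tree with edges $\{g,sg\}$, $s\in G$.

Fix an end of this tree, and let $p(g)$ be the neighbour of $g$ in its direction. Let $L_s$ be the coordinate projection of $\ell^2(\Gamma)$ onto $\{g:p(g)=s^{-1}g\}$, and put $T_s=L_ss$. Then
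$$\sum_{s\in G}L_s=1,\qquad sL_{s^{-1}}s^{-1}=1-L_s,\tag{1}$$
$$T_sT_s^*=L_s,\qquad T_s^*T_t=\delta_{st}(1-L_{s^{-1}}),\qquad s=T_s+T_{s^{-1}}^*.\tag{2}$$

Let $\mathcal B$ be the C\*-algebra generated by $C^*_{\rm red}(\Gamma)$ and the $L_s$. Given a state on $C^*_{\rm red}(\Gamma)$, we always extend it to $\mathcal B$ and take $(\mathcal H,\xi)$ from the GNS construction of the extension.

**Lemma 1.** *For every state on $C^*_{\rm red}(\Gamma)$, every $s\in G$ and every $d\ge0$,*
$$\operatorname{Tr}\big((P_d-sP_{d-1}s^{-1})L_s\big)\le2,\tag{3}$$
$$\|(1-P_{d-1})T_s^*P_d\|_{\rm HS}^2\le2(d+1).\tag{4}$$

*Proof.* For finite $A\subset\Gamma$, let $P(A)$ project onto the span of $A\xi$. Since $P(A\cap sA)=sP(A\cap s^{-1}A)s^{-1}$, relation (1) gives
$$\sum_{s\in G}\operatorname{Tr}\big((P(A)-P(A\cap sA))L_s\big)=\operatorname{rank}P(A)-\sum_{i=1}^n\operatorname{rank}P(A\cap s_iA).$$
The right side is at most $1$ when $A$ is connected. Indeed, it equals $1$ for a single vertex. If adjoining a neighbour $sg$ of some $g\in A$ raises the rank of $P(A)$, then it also raises the common rank of $P(A\cap sA)$ and $P(A\cap s^{-1}A)$.

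The terms on the left are nonnegative, so each is at most $1$. For $d\ge1$, apply this to $G_d$ and to $A=G_d\cap sG_d$. The latter is connected because $G_{d-1}\subset A\subset G_d$. Since $A\cap sA=sG_{d-1}$, adding the two bounds gives (3). The case $d=0$ is trivial.

For (4), put $R_j=sP_js^{-1}$. Then $P_d\ge R_{d-1}\ge P_{d-2}\ge\cdots$, so $P_d$ is the sum of the orthogonal projections
$$X=\sum_{i\ge0}(P_{d-2i}-R_{d-2i-1}),\qquad X'=\sum_{i\ge0}(R_{d-2i-1}-P_{d-2i-2}).$$
At most $d+1$ of these differences are nonzero. By (1), and by (3) for $s$ and $s^{-1}$,
$$\|L_sX\|_{\rm HS}^2+\|(1-L_s)X'\|_{\rm HS}^2\le2(d+1).$$
Finally, $X'\le R_{d-1}$ gives
$$s(1-P_{d-1})T_s^*P_d=(1-R_{d-1})\big(L_sX-(1-L_s)X'\big),$$
and (4) follows. ∎

Define the unital positive map $\Phi(x)=\sum_sT_sxT_s^*$ on $B(\mathcal H)$.

**Theorem 2.** *For every state on $C^*_{\rm red}(\Gamma)$ and every $d\ge0$, there is a positive functional $\omega_d$ on $B(\mathcal H)$ with $\omega_d(1)\le4n(d+1)^3$ and*
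$$\|P_d\,\Phi^{d+1}(x)P_d\|\le\omega_d(x)\qquad\text{for all }x\succeq0.$$

*Proof.* Put $K_{s,j}=(1-P_{j-1})T_s^*P_j$ and $N_j=\|P_j\Phi^{j+1}(x)P_j\|^{1/2}$, so that $N_{-1}=0$. For a unit vector $v\in E_j$ we have
$$T_s^*v=P_{j-1}T_s^*v+K_{s,j}v,\qquad\sum_s\|T_s^*v\|^2=1.$$
Apply $\Phi^j(x)^{1/2}$ and use the triangle inequality in $\mathcal H^G$. This gives
$$N_j\le N_{j-1}+\Big(\sum_s\operatorname{Tr}K_{s,j}^*\Phi^j(x)K_{s,j}\Big)^{1/2}.$$
Summing over $j$ and using Cauchy–Schwarz, we may take
$$\omega_d(x)=(d+1)\sum_{j=0}^d\sum_s\operatorname{Tr}K_{s,j}^*\Phi^j(x)K_{s,j}.$$
The bound on $\omega_d(1)$ follows from (4). ∎

## 3. Convergence rates

### 3.1 The reduced algebra

Let $\tau$ be the canonical trace on $C^*_{\rm red}(\Gamma)$, and write $\|x\|_2=\tau(x^*x)^{1/2}$. The next lemma shows that no state is much worse than $\tau$. It is a quantitative form of the averaging method of Powers (1975). Spectral gap and rapid decay are also combined in the preprint *Spectral gap, rapid decay, and selflessness* (2026).

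**Lemma 3.** *For each self-adjoint polynomial $f$ there is $C$ such that, for all states $\phi$ on $C^*_{\rm red}(\Gamma)$ and all $d\ge2$,*
$$\lambda_{d+\lceil C\log d\rceil}(f,\phi)\le\lambda_d(f,\tau)+d^{-3}.$$

*Proof.* Let $h$ attain $\lambda_d(f,\tau)$. Put $\lambda=\lambda_d(f,\tau)+d^{-3}$ and $x=h^*(f-\lambda)h$, so that $\tau(x)=-d^{-3}$. The inequality of Haagerup (1979) gives $\|y\|\le(k+1)^{3/2}\|y\|_2$ when $\deg y\le k$. Hence $\|x\|_2\le(2\|f\|+1)(d+1)^{3/2}$.

Let $\Theta(y)=\frac1{2n}\sum_ss^{-1}ys$. Nontrivial elements of $\Gamma$ have cyclic centralizers, so the conjugation representation on $\ell^2(\Gamma\setminus\{1\})$ is weakly contained in the regular one. By Kesten (1959), the norm of $\Theta$ on this space is at most $\sqrt q/n<1$. Therefore
$$\|\Theta^R(x)-\tau(x)\|\le(2d+2R+\deg f+1)^{3/2}(\sqrt q/n)^R\|x\|_2<d^{-3}$$
for $R=\lceil C\log d\rceil$ with $C$ large. Thus $\phi(\Theta^R(x))<0$, and some $g\in G_R$ satisfies $\phi((hg)^*(f-\lambda)hg)<0$. ∎

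We shall twice use the following observation. Divide the circle into $M$ equal half-open arcs centred at the $M$th roots of unity $\zeta$. The corresponding spectral projections $\Pi_\zeta$ of a unitary $U$ satisfy
$$\|v-\Pi_\zeta v\|\le\tfrac M2\|(U-\zeta)v\|.\tag{5}$$

**Theorem 4.** *Let $\phi$ be any state on $C^*_{\rm red}(\Gamma)$, and let $d\ge1$.*

*(i) Every self-adjoint polynomial $f$ satisfies $\varepsilon_d(f,\phi)\le C_f/d^2$, with $C_f$ independent of $\phi$ and $d$.*

*(ii) There is $\zeta$ with $|\zeta|=1$ such that $f=-\bar\zeta s_1-\zeta s_1^{-1}$ satisfies $\varepsilon_d(f,\phi)\ge\frac1{400(d+1)^2}$.*

*Proof.* (i) By Lemma 3 it suffices to treat $\tau$. We use IMS localization (Cycon et al., 1987). For $g\in\Gamma$, let $\chi_g\in\ell^2(\Gamma)$ be the normalization of
$$\sum_{k=0}^d\sin\frac{\pi(k+1)}{d+2}\,\delta_{p^k(g)}.$$
Then $\|\chi_g-\chi_{p(g)}\|^2=2-2\cos\frac\pi{d+2}$, and so
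$$0\le1-\langle\chi_{ug},\chi_g\rangle\le\frac{\pi^2|u|^2}{2(d+2)^2}\qquad(u\in\Gamma).$$

Given a unit vector $v\in\ell^2(\Gamma)$, put $v_y(g)=\chi_g(y)v(g)$. Then $\sum_y\|v_y\|^2=1$, and $v_y$ is supported in $G_dy$. Right translations commute with $f=\sum_uf_uu$. Hence
$$\lambda_d(f,\tau)\le\sum_y\langle v_y,fv_y\rangle\le\langle v,fv\rangle+\frac{\pi^2}{2(d+2)^2}\sum_u|f_u||u|^2.$$
Now take the infimum over $v$.

(ii) For $j\ge0$ put $Q_{s,j}=s^jL_ss^{-j}$. By (1), $Q_{s,j}\le L_s$. By (3), passing from $j-1$ to $j$ increases $\operatorname{Tr}P_jQ_{s,j}$ by at most $2$. With $a=s_1$, the projection $Q=Q_{a,d}+Q_{a^{-1},d}$ therefore satisfies
$$\|QP_d\|_{\rm HS}^2\le4(d+1).$$

Let $M=16(d+1)$, and let $\delta^2$ be the largest of the errors in (ii) as $\zeta$ ranges over the $M$th roots of unity. Since $f-f_{\min}=(a-\zeta)^*(a-\zeta)$, there are unit vectors $v_\zeta\in E_d$ with $\|(a-\zeta)v_\zeta\|\le\delta$. Relation (1) gives
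$$Q_{a^{-1},d}+a^{-2d-1}Q_{a,d}\,a^{2d+1}=1,$$
so $\|Qv_\zeta\|\ge1-(2d+1)\delta$. By (5),
$$\|QP_d\Pi_\zeta v_\zeta\|\ge1-10(d+1)\delta.$$
The squares of these $M$ norms sum to at most $\|QP_d\|_{\rm HS}^2\le M/4$. One of the norms is therefore at most $1/2$, and $\delta\ge1/(20(d+1))$. ∎

### 3.2 Linear polynomials in the reduced algebra

We call $f=\sum_i(a_is_i+\bar a_is_i^{-1})$ *linear*, and "almost every" refers to Lebesgue measure on the coefficients. Suppose all $a_i\ne0$. There is a unique $r>0$ for which the numbers
$$w_i=\frac r{\sqrt{r^2+4|a_i|^2}}$$
sum to $n-1$. Define
$$c(f)=\frac r2\cdot\frac{\big(\sum_i(1-w_i^2)\big)^2}{\sum_iw_i(1-w_i^2)}.\tag{6}$$
For example, $c(f)=\sqrt q$ when all $|a_i|=1$.

**Theorem 5.** *Consider linear polynomials with nonzero coefficients in $C^*_{\rm red}(\Gamma)$.*

*(i) For every such $f$ and every state $\phi$,*
$$\limsup_{d\to\infty}d^2\varepsilon_d(f,\phi)\le\lim_{d\to\infty}d^2\varepsilon_d(f,\tau)=\pi^2c(f).$$

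*(ii) Let $n\ge4$. For every state $\phi$, almost every $f$ satisfies $d^2\varepsilon_d(f,\phi)\to\pi^2c(f)$.*

*(iii) Let $n\in\{2,3\}$. For every state $\phi$, almost every $f$ satisfies $\varepsilon_d(f,\phi)\ge d^{-5}$ for all large $d$. However, there is a faithful state $\phi$ such that*
$$\liminf_{d\to\infty}d^2\varepsilon_d(f,\phi)<\pi^2c(f)$$
*on a nonempty open set of $f$.*

*Proof.* **Step 1: a factorization.** For $z\in\mathbb C^G$ write $m_s=1/(1+|z_s|^2)$ and $w_s=2m_s-1$. Let $\mathcal Z$ be the manifold of real dimension $q$ defined by
$$z_{s^{-1}}=\bar z_s,\qquad0<|z_s|<1,\qquad\sum_s(1-m_s)=1.$$
For $z\in\mathcal Z$ put
$$f_z=-\sum_s\frac{z_s}{1-|z_s|^2}\,s,\qquad\rho_z=1+\sum_s\frac{|z_s|^2}{1-|z_s|^2}.$$
The map $(r,z)\mapsto rf_z$ is a diffeomorphism from $(0,\infty)\times\mathcal Z$ onto the polynomials under consideration. Here $r$ and $w_{s_i}$ are the numbers appearing in (6). By homogeneity it suffices to treat the $f_z$.

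Identify $x\in\mathbb C^G$ with $\sum_sx_sL_s$, and put $Y=Y_z=\sum_sz_sT_s$. By (2),
$$Y^*xY=\sum_s|z_s|^2x_s(1-L_{s^{-1}}).$$
Since $m_s/w_s=1/(1-|z_s|^2)$, expanding gives
$$f_z+\rho_z=(1-Y)^*mw^{-1}(1-Y),\qquad Y^*mY=m.\tag{7}$$
The first identity is a certificate for the norm formula of Akemann and Ostrand (1976). The second says that $V=V_z=m^{1/2}Ym^{-1/2}$ is an isometry. As $1/2<m_s<1$, we get $\|Y^k\|\le\sqrt2$ for all $k$.

Let $\psi_z(t,s)=z_s\sqrt{m_s/m_t}$ for $s\ne t^{-1}$, and $\psi_z(t,t^{-1})=0$. Define the $G\times G$ matrix
$$\Psi_{z,z'}(t,s)=\overline{\psi_z(t,s)}\,\psi_{z'}(t,s).$$
With $m'$ corresponding to $z'$, relation (2) gives
$$V_z^*xV_{z'}=\Psi_{z,z'}x,\qquad Y_z^{*k}Y_{z'}^k=(mm')^{1/2}\,\Psi_{z,z'}^k\big((mm')^{-1/2}\big).\tag{8}$$

The matrix $\Psi=\Psi_{z,z}$ is stochastic, and its square has positive entries. Its stationary distribution is $\nu_s\propto m_s(1-m_s)$. Writing $\nu(x)=\sum_s\nu_sx_s$, formula (6) becomes
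$$c(f_z)=\frac1{\nu(w)\,\nu(m^{-1})}.$$

Let $t_1,t_2,\dots$ be the Markov chain with transition matrix $\Psi$ and initial law $(1-m_s)_s$, and put $g_k=t_k\cdots t_1$. For a reduced word $g$, let $z_g$ be the product of the $z_s$ over its letters. If $g$ has length $k$ and leftmost letter $t$, then
$$\mathbb P(g_k=g)=m_t|z_g|^2.\tag{9}$$

**Step 2: the upper bound.** Let $h=\sum_g\varphi(g)z_g\,g$, where $\varphi$ is finitely supported and $\varphi(1)=0$. Expanding as in (7),
$$\tau(h^*(f_z+\rho_z)h)=\sum_{s,g:\,|sg|>|g|}\frac{m_s}{w_s}|z_{sg}|^2|\varphi(sg)-\varphi(g)|^2.$$
By (9), this quantity and $\tau(h^*h)$ equal, respectively,
$$\sum_{k\ge1}\mathbb E\frac{|\varphi(g_k)-\varphi(g_{k-1})|^2}{w_{t_k}}\qquad\text{and}\qquad\sum_{k\ge1}\mathbb E\frac{|\varphi(g_k)|^2}{m_{t_k}}.\tag{10}$$

Let $\ell(g)$ be the sum of $w_s/\nu(w)$ over the letters of $g$. Fix a nonzero real $F\in C_c^\infty(0,1)$. Take $\varphi(g)=F(\ell(g)/d)$ on $G_d$, and zero elsewhere. By the large deviation bound for finite irreducible Markov chains, for each $\delta>0$ the probability that $|\ell(g_k)-k|>\delta d$ is exponentially small in $d$, uniformly in $k\le d$.

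Thus the term $k=d+1$ in the first sum is exponentially small. Uniformly for $k\le d$, we have in mean square
$$\varphi(g_k)=F(k/d)+o(1),\qquad\varphi(g_k)-\varphi(g_{k-1})=\frac{w_{t_k}}{\nu(w)d}\big(F'(k/d)+o(1)\big).$$
The law of $t_k$ tends to $\nu$. The two sums in (10) are therefore asymptotic to
$$\frac1{\nu(w)d}\int F'^2\qquad\text{and}\qquad d\,\nu(m^{-1})\int F^2.$$
The infimum of $\int F'^2/\int F^2$ is $\pi^2$. Together with (7), this shows that $(f_z)_{\min}=-\rho_z$ and $\limsup d^2\varepsilon_d(f_z,\tau)\le\pi^2c(f_z)$. Lemma 3 extends the bound to every state.

**Step 3: a criterion for the lower bound.** Let $k\to\infty$ along a sequence, and let $v=v_k$ be unit vectors in a representation of $\mathcal B$. We claim that
$$\|Y^{*k}mv\|\to0\quad\Longrightarrow\quad\liminf k^2\langle v,(f_z+\rho_z)v\rangle\ge\pi^2c(f_z).\tag{11}$$
This is a weighted, asymptotic version of the bound of Haagerup and de la Harpe (1992) for nilpotent contractions.

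Put $e=\langle v,(f_z+\rho_z)v\rangle$. Passing to a subsequence, we may assume $e=O(k^{-2})$. Let $u=m^{1/2}v$ and $y=(1-V)u$. Then
$$e=\langle y,w^{-1}y\rangle,\qquad\|y\|=O(1/k),\qquad\|V^{*k}u\|\to0.$$
For fixed $i$ we have $V^iu-u\to0$, so
$$1=\langle u,m^{-1}u\rangle=\langle u,\Psi^i(m^{-1})u\rangle+o(1).$$
Letting $i\to\infty$ gives $\|u\|^2\to1/\nu(m^{-1})$.

Fix $J\ge1$, and put
$$A_J=\frac1J\sum_{j=1}^JV^j,\qquad\theta_J=\|A_J^*wA_J\|,\qquad W=V^{*J}.$$
From $\|(1-V^i)A_J\|\le2i/J$ we get $\theta_J\le\|\Psi^iw\|+4i/J$. Hence $\limsup_J\theta_J\le\nu(w)$. Since $JA_J^*y=Wu-u$,
$$\|u-Wu\|^2\le J^2\theta_Je.\tag{12}$$

Let $\Delta$ be the projection $1-W^*W$. Every vector $x$ satisfies
$$\sum_{j<N}\|\Delta W^jx\|^2=\|x\|^2-\|W^Nx\|^2.$$
With $N=\lceil k/J\rceil$ and $\alpha_j=\|\Delta W^ju\|$, it follows that
$$\sum_{j<N}\alpha_j^2=\|u\|^2-o(1),\qquad\sum_{j\ge N}\alpha_j^2=o(1),\qquad\sum_{j\ge0}(\alpha_j-\alpha_{j+1})^2\le\|u-Wu\|^2.$$
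Moreover $\alpha_0=\|\Delta(u-V^Ju)\|=O(1/k)$. By Cauchy–Schwarz,
$$\alpha_N^2\le\sum_{j\ge N}|\alpha_j^2-\alpha_{j+1}^2|=o(1/k).$$

Subtract from $(\alpha_j)_{j=0}^N$ the affine sequence with the same endpoints. This changes its $\ell^2$-norm by $o(1)$ and does not increase the sum of squared differences. The discrete Wirtinger inequality now gives
$$\|u-Wu\|^2\ge\big(2-2\cos\tfrac\pi N\big)\big(\|u\|^2-o(1)\big).$$
By (12), $\liminf k^2e\ge\pi^2/(\theta_J\nu(m^{-1}))$. Letting $J\to\infty$ proves (11).

For $\phi=\tau$, take $\xi=\delta_1\in\ell^2(\Gamma)$. Here $Y^*\delta_g=\bar z_s\delta_{p(g)}$, where $p(g)=s^{-1}g$. Also $p^d(G_d)\subset\{p^j(1):0\le j\le2d\}$. Hence
$$\|Y^{*(d+j)}mP_d\|\le\sqrt{2(2d+1)}\,\max_s|z_s|^j.$$
Taking $j=\lceil\sqrt d\rceil$ and applying (11) to minimizers in $E_d$ completes the proof of (i).

**Step 4: averaging over the objective.** Let $\mathcal K\subset\mathcal Z$ be a small closed coordinate ball. We measure matrices by their largest absolute row sum. We claim that
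$$\|\Psi_{z,z'}^3\|\le1-\gamma|z-z'|^2\qquad(z,z'\in\mathcal K).\tag{13}$$

The absolute sum of row $t$ of $\Psi_{z,z'}$ is
$$1-\tfrac12\sum_s\big(|\psi_z(t,s)|-|\psi_{z'}(t,s)|\big)^2.$$
Any one row of $|\psi_z|$ determines all the $|z_s|$ in a Lipschitz way, because $|\psi_z(t,t)|=|z_t|$ and $m_t|\psi_z(t,s)|^2=1-m_s$ for $s\ne t^{-1}$. Thus
$$\|\Psi_{z,z'}\|\le1-\gamma\max_s(|z_s|-|z'_s|)^2.$$

Next let $\vartheta_s=\arg(z'_s/z_s)$, which is small and satisfies $\vartheta_{s^{-1}}=-\vartheta_s$. Given $t$ and $s$, choose a letter $t'\notin\{t^{-1},s,s^{-1}\}$. The paths $t,t',s^{\pm1},t'$ contribute two terms to the same entry of $\Psi_{z,z'}^3$. Their moduli are equal and bounded below, and their arguments differ by $2\vartheta_s$. The moduli of all path contributions to row $t$ sum to at most $1$. Hence $\|\Psi_{z,z'}^3\|\le1-\gamma\max_s\vartheta_s^2$. The two estimates give (13).

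By (8) and (13),
$$\|Y_z^{*k}Y_{z'}^k\|\le Ce^{-\gamma k|z-z'|^2}.$$
Define $\mathcal R:L^2(\mathcal K;\mathcal H)\to\mathcal H$ by $\mathcal R\eta=\int_{\mathcal K}Y_z^k\eta(z)\,dz$. The Schur test for the kernel of $\mathcal R^*\mathcal R$ yields
$$\Big\|\int_{\mathcal K}Y_z^kY_z^{*k}\,dz\Big\|=\|\mathcal R^*\mathcal R\|\le Ck^{-q/2}.$$

For a reduced word $g$, let $T_g$ be the corresponding product of the $T_s$. Then $mY^{d+1}$ is a linear combination of the $T_g$ with $|g|=d+1$. By (9), the squared moduli of its coefficients sum to at most $1$. Cauchy–Schwarz gives
$$mY^{d+1}xY^{*(d+1)}m\preceq\Phi^{d+1}(x)\qquad(x\succeq0).$$
Apply Theorem 2 with $x=Y_z^kY_z^{*k}$ and integrate. Since $\omega_d$ does not depend on $z$, every state satisfies
$$\int_{\mathcal K}\|Y_z^{*(d+1+k)}mP_d\|^2\,dz\le C(d+1)^3k^{-q/2}.\tag{14}$$

Suppose $n\ge4$, so that $q\ge7$. Fix $\delta>0$, and take $d_i=\lceil(1+\delta)^i\rceil$ and $k_i=\lceil\delta d_i\rceil$. The right sides of (14) are summable in $i$, so the integrands tend to zero for almost every $z$. By (11) and the monotonicity of $\varepsilon_d$,
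$$\liminf_{d\to\infty}d^2\varepsilon_d(f_z,\phi)\ge(1+\delta)^{-4}\pi^2c(f_z).$$
Let $\delta\to0$ along a sequence, and cover $\mathcal Z$ by countably many balls. This proves (ii).

For $n\in\{2,3\}$, take $d_i=2^i$ and $k_i=\lceil d_i^{9/4}\rceil$ instead. The same argument gives $\liminf d^{9/2}\varepsilon_d(f_z,\phi)>0$ almost everywhere. This proves the first assertion of (iii).

**Step 5: a state with extra mass at the spectral edge.** Let $\mathcal K$ be a closed coordinate ball around the point $z_s=q^{-1/2}$. Consider the pairs $(z',\sigma)$, where $z'\in\mathcal K$ and $\sigma$ is a state on $\mathcal B$ with $\sigma(f_{z'}+\rho_{z'})=0$. They form a compact set that projects onto $\mathcal K$. This set therefore carries a probability measure whose first marginal is normalized volume. Let $\bar\sigma$ be the mean of $\sigma$, and put $\phi=(\bar\sigma+\tau)/2$ on $C^*_{\rm red}(\Gamma)$. This state is faithful.

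Fix $z$ in the interior of $\mathcal K$. For $z'$ near $z$, the simple eigenvalue $1$ of $\Psi$ continues to an eigenvalue of $\Psi_{z',z}$. The other eigenvalues stay in a disc of radius less than $1$. The derivative of the leading eigenvalue at $z'=z$ is
$$\sum_{t,s}\nu_t\,\overline{\dot\psi(t,s)}\,\psi_z(t,s).$$
Its real part vanishes because the rows of $\psi_{z'}$ are unit vectors. Its imaginary part is $-\sum_s\nu_s\dot\vartheta_s$, which vanishes because $\nu_s=\nu_{s^{-1}}$. So the eigenvalue is $1+O(|z'-z|^2)$. By (8), there is $\delta>0$ such that
$$\|Y_{z'}^{*j}Y_z^j-Y_z^{*j}Y_z^j\|\le\tfrac14\qquad\text{whenever }j\le k\text{ and }|z'-z|\le\delta k^{-1/2}.$$

Take such a $z'$, and let $v$ be the GNS vector of a corresponding $\sigma$. By (7), $Y_{z'}v=v$. Also $Y_z^{*j}Y_z^j\succeq m\succeq1/2$. Thus $x=\frac1k\sum_{j<k}Y_z^jv$ satisfies
$$\operatorname{Re}\langle v,x\rangle\ge\tfrac14,\qquad\|x\|\le\sqrt2,\qquad\langle x,(f_z+\rho_z)x\rangle\le C_0k^{-2},$$
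where $C_0$ depends only on $z$. Let $\Pi$ be the spectral projection of $f_z+\rho_z$ for $[0,64C_0k^{-2}]$. Then $\|x-\Pi x\|\le1/8$, and so $\|\Pi v\|\ge1/(8\sqrt2)$.

Since $-f_z=f_{-z}$, the spectrum of $f_z$ lies in $[-\rho_z,\rho_z]$. Parametrize this interval by $-\rho_z\cos t$, $t\in[0,\pi]$, and let $\mu$ be the spectral distribution of $t$ in the state $\phi$. The admissible $z'$ have volume at least $\gamma k^{-q/2}$. Hence $\mu([0,t])\ge\gamma t^{q/2}$ for small $t$. For $n\le3$ we have $q\le5$, and therefore
$$\int t^{-5/2}\,d\mu(t)=\infty.\tag{15}$$

**Step 6: the extra mass lowers the constant.** For $0<\beta\le\pi$ put
$$H(y)=\frac{8(y^2-\beta^2)\sin^2y}{y^2(y^2-\pi^2)^2},\qquad I=\int_0^\infty y^{3/2}H(y)\,dy.$$
When $\beta=\pi$, partial fractions and periodicity give $\int_0^\infty y^2H(y)\,dy=0$. In that case
$$I=\int_0^\infty(y^{-1/2}-\pi^{-1/2})\,y^2H(y)\,dy<0.$$
Fix an absolute constant $\beta<\pi$ for which $I$ is still negative.

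For $k\ge2$, define a polynomial $p_k$ of degree $k-1$ and a function $H_k$ by
$$p_k(\cos t)=\frac{\sin(kt)\cot(t/2)}{\cos t-\cos(\pi/k)},\qquad H_k(t)=k^{-4}\big(\cos\tfrac\beta k-\cos t\big)p_k(\cos t)^2.$$
Then $H_k(y/k)\to H(y)$ locally uniformly. Since $|\cos t-\cos(\pi/k)|$ is comparable to $|t^2-\pi^2/k^2|$ on $[0,\pi]$, we also have $|H_k(t)|\le C(1+kt)^{-4}$.

Fix $k_0\ge2$, and let $S_K(t)=\sum_{k=k_0}^Kk^{3/2}H_k(t)$. Then $|S_K(t)|\le Ct^{-5/2}$. Riemann sums give $t^{5/2}S_\infty(t)\to I<0$ as $t\downarrow0$, and $S_K(0)\to-\infty$.

The terms of $S_K(t)$ are nonpositive while $kt\le\beta$ and nonnegative afterwards. Hence there is $t_0>0$ such that $S_K\le0$ on $[0,t_0]$ for every $K$. On $[t_0,\pi]$ the $S_K$ are uniformly bounded. Fatou's lemma and (15) now give $\int S_K\,d\mu\to-\infty$.

As $k_0$ was arbitrary, $\int H_k\,d\mu<0$ for infinitely many $k$. For these $k$, the test polynomial $p_k(-f_z/\rho_z)$ shows that
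$$\varepsilon_k(f_z,\phi)\le\rho_z\big(1-\cos\tfrac\beta k\big)\le\frac{\rho_z\beta^2}{2k^2}.$$
At the centre of $\mathcal K$ we have $c(f_z)=q/(q-1)=\rho_z/2$. Thus $\rho_z\beta^2/2<\pi^2c(f_z)$ on a neighbourhood of the centre, which completes (iii). ∎

### 3.3 The full algebra

The relations (1) are not available in $C^*_{\rm full}(\Gamma)$, and there a state can use essentially the whole test space.

**Theorem 6.** *(i) There is a faithful tracial state $\phi$ on $C^*_{\rm full}(\Gamma)$ with the following properties. For every $\ell$ there are $C_\ell,\gamma_\ell>0$ such that*
$$\varepsilon_d(f,\phi)\le C_\ell\|f\|e^{-\gamma_\ell d}\qquad(f=f^*,\ \deg f\le\ell,\ d\ge1).\tag{16}$$
*Moreover, $\varepsilon_d(f,\phi)\le Cd^Cq^{-2d/n}\|f\|$ for all linear $f$ and all $d\ge1$.*

*(ii) For every state $\psi$ on $C^*_{\rm full}(\Gamma)$ and every $d$, some linear $f$ with unimodular coefficients satisfies $\varepsilon_d(f,\psi)\ge\gamma q^{-2d/n}$. Here $\gamma$ depends only on $n$.*

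*Proof.* (i) We list target states $\psi_j$, and arrange that a polynomial of degree about $\log_qj$ turns $\phi$ into an approximation of $\psi_j$.

*The targets.* Let $K_j=\lceil C_1\log(j+2)\rceil$, and let $e_j$ be the least integer with $q^{e_j}>jK_j^2$. Choose $C_1$ so large that $e_j<K_j$ for all $j\ge1$.

For $\ell\ge1$, the restrictions of states to $G_\ell$ form a bounded set in a real space of dimension $D_\ell=|G_\ell|$. So there is a sequence of states whose terms with indices in $[2^i,2^{i+1})$ form a $C_\ell2^{-i/D_\ell}$-net of this set, for every $i$.

These may be taken to be vector states of representations of dimension at most $D_\ell$. To see this, restrict each free generator $s$ to $E_\ell\cap s^{-1}E_\ell$ and extend it to a unitary of $E_\ell$. The moments on $G_\ell$ are unchanged; compare Choi (1980). For $\ell=0$, take instead a sequence of characters whose dyadic blocks are $C2^{-i/n}$-nets of the torus $\mathbb T^n$.

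Place the $\ell$th sequence at the indices $j\equiv2^\ell\pmod{2^{\ell+1}}$, starting once $K_j\ge|G_\ell|$. Fill unused indices with the trivial character. After adding trivial summands, each resulting $\psi_j$ is the state of a unit vector $v_j$ in a representation of dimension $K_j$.

*Two generic properties.* First, a nonzero polynomial $r$ of degree $e<K$ does not vanish identically on $\mathrm U_K(\mathbb C)^n$. Indeed, take a reduced word $t_e\cdots t_1$ in its support, and let $t_k$ send $\delta_{k-1}$ to $\zeta_k\delta_k$, where $|\zeta_k|=1$. Complete these partial maps to monomial unitaries whose other nonzero entries are $1$. In the $(e,0)$ entry of $r$, the monomial $\zeta_1\cdots\zeta_e$ comes from the chosen word alone.

Second, Klep and Špenko (2016) proved that the words of length $2\lceil\log_2K\rceil$ in a generic pair of $K\times K$ matrices span $M_K(\mathbb C)$. Unitaries are Zariski dense in matrices. So both this spanning property and the nonvanishing of $r$ hold on dense open subsets of $\mathrm U_K(\mathbb C)^n$.

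*The trace.* We choose representations $\pi_j$ of dimension $K_j$ inductively. Since $|G_{e_j}|>jK_j^2$, some nonzero $r_j$ of degree at most $e_j$ is annihilated by $\pi_1,\dots,\pi_{j-1}$. Perturb the representation of $\psi_j$ to a representation $\pi_j$ that has the spanning property and satisfies $\pi_j(r_j)\ne0$. Make the perturbation so small that the moments of $v_j$ on $G_j$ change by less than $2^{-j}$.

By the spanning property, some $h_j=\sum_ix_ir_jy_i$ satisfies
$$\pi_j(h_j)=v_jv_j^*,\qquad\deg h_j\le e_j+4\lceil\log_2K_j\rceil\le\log_qj+C\log K_j.$$
It too is annihilated by the earlier representations.

Put $\phi=\sum_j\alpha_j\operatorname{tr}\circ\pi_j$, with normalized traces and positive weights summing to $1$. If the weights decrease fast enough, the terms after the $j$th are negligible in $\phi(h_j^*\cdot h_j)$, and
$$\Big|\frac{\phi(h_j^*gh_j)}{\phi(h_j^*h_j)}-\psi_j(g)\Big|<2^{-j}\qquad(g\in G_j,\ j\ge1).\tag{17}$$

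*The rates.* For large $d$, every $j\le q^d/d^C$ has $\deg h_j\le d$. These indices contain a dyadic block of the $\ell$th sequence of length at least $q^d/(C_\ell d^C)$. Thus (17) gives (16). A linear polynomial is minimized at a character, and a character at distance $\delta$ from the minimizer loses $O(\delta^2\|f\|)$. This gives the second estimate.

Applying (16) to $\pm f$ shows that the GNS representation of $\phi$ is isometric. Since $\phi$ is a trace, it is faithful.

(ii) Let $M=\lceil(8q^d)^{1/n}\rceil$. For each $n$-tuple $\zeta$ of $M$th roots of unity, put $f_\zeta=-\sum_i(\bar\zeta_is_i+\zeta_is_i^{-1})$. Then
$$f_\zeta-(f_\zeta)_{\min}=\sum_i(s_i-\zeta_i)^*(s_i-\zeta_i).$$
Let $\delta^2=\max_\zeta\varepsilon_d(f_\zeta,\psi)$, and let $v_\zeta\in E_d$ be unit minimizers.

Let $\Pi_\zeta$ be the product, in the order $i=1,\dots,n$, of the spectral projections of $s_i$ for the arcs around $\zeta_i$. Then $\sum_\zeta\Pi_\zeta^*\Pi_\zeta=1$, and (5) gives $\|\Pi_\zeta v_\zeta\|\ge1-nM\delta/2$. On the other hand,
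$$\sum_\zeta\|\Pi_\zeta v_\zeta\|^2\le\sum_\zeta\|\Pi_\zeta P_d\|_{\rm HS}^2=\dim E_d\le2q^d\le M^n/4.$$
Hence $\delta\ge1/(nM)$. ∎

### 3.4 Bell inequalities

Consider two parties with $n$ and $m$ measurements, each with outcomes $\pm1$. Their Bell polynomials lie in
$$\mathcal A=C^*_{\rm full}(\mathbb Z_2^{\star n})\otimes C^*_{\rm full}(\mathbb Z_2^{\star m}),$$
where the tensor product is either the minimal or the maximal one. The targets now have no a priori bound on their dimension, so the dimension count of Section 3.3 is replaced by an explicit construction.

**Theorem 7.** *If $n\ge3$, some state $\phi$ on $\mathcal A$ satisfies (16) for every $\ell$. The same bounds hold for $\varepsilon_d(f,\phi_d)$, where $(\phi_d)$ is a suitable increasing separating sequence in the sense of Klep et al. (2024).*

*Proof.* List targets $\psi_j$ as in Theorem 6, without any restriction on dimension. It suffices to obtain (17) with $\deg h_j=O(\log(j+1))$.

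Let $b_1,\dots,b_n$ be the generators of the first party. Take a prefix-free binary code for the positive integers in which $j$ has length $O(\log(j+1))$. Write the codeword of $j$ from right to left, replacing $0$ by $b_3b_1$ and $1$ by $b_3b_2$. This gives reduced words $g_j$ with leftmost letter $b_3$, none of which is a suffix of another. Put
$$h_j=(b_1-b_2)g_j.$$

Let $X$ consist of all suffixes of the $g_j$, including the empty word $o$, together with one new point $g_j'$ for each $j$. Let $b_i$ exchange $g$ and $b_ig$ whenever both are suffixes. Let both $b_1$ and $b_2$ exchange $g_j$ and $g_j'$. Each generator fixes all remaining points. This defines a representation on $\ell^2(X)$ in which every $h_j$ annihilates $\delta_o$.

Fix $j$, and let $(\pi,\mathcal H,v)$ be the GNS triple of $\psi_j$. On $\ell^2(X\sqcup\{*\})\otimes\mathcal H$, let the second party act by $1\otimes\pi$. Let the first party act by the above permutations on $\ell^2(X)\otimes\mathcal H$, and by $\pi$ on $\delta_*\otimes\mathcal H$. Now conjugate $b_1$ alone by the rotation through a small angle $\theta$ in the plane of $\delta_{g_j'}$ and $\delta_*$.

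The two parties still commute. The action of the first party factors through a homomorphism into $B(\ell^2)\otimes_{\min}C^*_{\rm full}(\mathbb Z_2^{\star n})$. So we obtain a representation of $\mathcal A$ for either tensor product. In it, the vector $\xi_j=\delta_o\otimes v$ satisfies
$$h_i\xi_j=0\quad(i\ne j),\qquad h_j\xi_j=\big((\cos\theta-1)\delta_{g_j'}+\sin\theta\,\delta_*\big)\otimes v.$$

As $\theta\downarrow0$, the normalized vector state of $h_j\xi_j$ tends to $\psi_j$ on every word. Choosing $\theta$ small enough for each $j$, the state $\phi=\sum_j2^{-j}\langle\xi_j,\cdot\,\xi_j\rangle$ satisfies (17).

Finally, let $\psi$ be a faithful state on $\mathcal A$, and put $\phi_d=(1-t_d)\phi+t_d\psi$. Choose $t_d\in(0,1)$ so small that the finitely many inequalities (17) with $\deg h_j\le d$ persist. The $\phi_d$ are faithful, and each is dominated by a multiple of the next. They therefore form an increasing separating sequence. ∎

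One party must have at least three measurements. In the CHSH scenario $n=m=2$ we have $\dim E_d=O(d^2)$. The proof of Theorem 6(ii), applied to the single unitary $b_1b_2$, then gives a worst-case error of at least $\gamma d^{-4}$ in degree two for every state.

Theorems 6 and 7 describe what the hierarchy can achieve, and are not efficient algorithms. The matrices still have size exponential in $d$, and the nets in Theorem 7 are not constructed effectively. There is thus no conflict with the undecidability obstructions recalled by Klep et al. (2026a). On the reduced algebra, it remains open whether Theorem 5(ii) extends to almost every polynomial of a fixed higher degree.

## References

Akemann, C.A. and Ostrand, P.A. (1976). Computing norms in group C\*-algebras. *Amer. J. Math.*, 98, 1015–1047.

Austin, T. (2025). Annealed almost periodic entropy. arXiv:2507.08909.

Choi, M.D. (1980). The full C\*-algebra of the free group on two generators. *Pacific J. Math.*, 87, 41–48.

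Cycon, H.L., Froese, R.G., Kirsch, W., and Simon, B. (1987). *Schrödinger Operators*. Springer.

de Klerk, E. and Laurent, M. (2020). Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube. *Math. Oper. Res.*, 45, 86–98.

Gribling, S., Klep, I., and Kumar, P. (2026). Convergence rates for Lasserre's upper-bound hierarchy on $\mathbb R^d$ with Gaussian measure. arXiv:2610.22030.

Haagerup, U. (1979). An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 50, 279–293.

Haagerup, U. and de la Harpe, P. (1992). The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.*, 115, 371–379.

Hebisch, W., Kuhn, M.G., and Steger, T. (2019). Free group representations: duplicity on the boundary. arXiv:1905.03011.

Kac, M., Murdock, W.L., and Szegő, G. (1953). On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.*, 2, 767–800.

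Kesten, H. (1959). Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 92, 336–354.

Klep, I., Leijenhorst, N., and Magron, V. (2026a). Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians. arXiv:2605.29959.

Klep, I., Magron, V., Massé, G., and Volčič, J. (2024). Upper bound hierarchies for noncommutative polynomial optimization. arXiv:2402.02126.

Klep, I., Magron, V., and Volčič, J. (2026b). Complete upper bound hierarchies for spectral minimum in noncommutative polynomial optimization. *J. Math. Anal. Appl.*, 563, 130794.

Klep, I. and Špenko, Š. (2016). Sweeping words and the length of a generic vector subspace of $M_n(F)$. *J. Combin. Theory Ser. A*, 143, 56–65.

Lasserre, J.B. (2011). A new look at nonnegativity on closed sets and polynomial optimization. *SIAM J. Optim.*, 21, 864–885.

Powers, R.T. (1975). Simplicity of the C\*-algebra associated with the free group on two generators. *Duke Math. J.*, 42, 151–156.

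Slot, L. and Laurent, M. (2022). Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets. *Math. Program.*, 193, 831–871.

*Spectral gap, rapid decay, and selflessness* (2026). Preprint, arXiv:2612.23190.

Spielberg, J. (1991). Free-product groups, Cuntz–Krieger algebras, and covariant maps. *Internat. J. Math.*, 2, 457–476.
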